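# A Square-root Law for Approximating Price-setting Hub Location with a Fixed Number of Hubs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pommerening, Hügging, Henke, Buchheim, and Clausen reduce a bilevel price-setting problem in single-allocation hub networks to a prize-collecting hub location problem, which they leave to an oracle. We ask how much of the optimal profit can be secured when this oracle is replaced by an efficient algorithm, and how the answer depends on the number $\kappa$ of hubs.

For fixed $\kappa$, the best ratio is $\sqrt\kappa$ up to logarithmic factors, unless P = NP. We give a $\sqrt\kappa$-approximation for metric costs and a $2\sqrt\kappa$-approximation for arbitrary non-negative costs, assuming that origin and destination of each shipment differ. General methods for constraint satisfaction only yield $\mathcal O(\kappa/\log\kappa)$. Conversely, for every rational discount factor in $(0,1]$ and every sufficiently large fixed $\kappa$, both problems are NP-hard to approximate within $\Omega(\sqrt\kappa/\log^{3/2}\kappa)$. This holds even for metric costs, where the classical hub location problem admits the ratio two for every fixed $\kappa$.

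For prescribed hubs and a positive discount factor, we also determine the integrality gap of the original linearization up to a factor $\mathcal O(\sqrt{\log\kappa})$. All these bounds extend to the single-allocation hub maximal covering problem.

## 1 Introduction

In a single-allocation hub network, each location is attached to one of $\kappa$ hubs, and a shipment travels through the hubs of its origin and its destination. Classical models look for the cheapest network for a given demand. Pommerening et al. [21] instead let a carrier choose both the network and a price for each relation, after which the customers book if their budgets allow it. They show that this bilevel problem can be solved by one call to an oracle for the *prize-collecting hub location problem*. They prove the latter NP-hard, point it out as a subject for study, and solve it by integer programming for three hubs.

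NP-hardness does not distinguish the new problem from the classical one. To measure what pricing adds, we ask: *which fraction of the optimal profit can be guaranteed in polynomial time with $\kappa$ hubs?* Since networks usually have far fewer hubs than locations, we mainly treat $\kappa$ as fixed. The hub sets can then be enumerated, and the difficulty lies in the allocation.

For cost minimization, the allocation problem is well understood. Sohn and Park show that it is tractable for two hubs [22] and NP-hard for three [23]. In the work closest to ours, Iwasa et al. [9] round a linear relaxation and obtain the ratio two for metric costs and any number of prescribed hubs; see also [8, 15]. These guarantees do not transfer to profits, as a slightly more expensive route may consume the whole margin of a relation. Hub location with profits has been approached through integer programming [1, 24], and Jaehn and Jost [10] investigate the approximability of covering all demand at minimum setup cost. We are not aware of a guarantee specific to our problem. The best one we can derive from the literature treats the allocation as a constraint satisfaction problem with two variables per constraint and $\kappa$ values per variable. The algorithm of Kindler et al. [13] then gives the ratio $\mathcal O(\kappa/\log\kappa)$.

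Our main result is that the correct exponent lies halfway between these two cases. For fixed $\kappa$ and metric costs, the ratio $\sqrt\kappa$ is attainable. For a positive rational discount factor and large $\kappa$, improving it by more than a factor $\mathcal O(\log^{3/2}\kappa)$ is NP-hard.

The algorithm compares two networks. One comes from independent rounding of the relaxation of [21], which works well if the fractional allocations are concentrated on few hubs. The other ignores the relaxation and sends every location along a cheapest route towards one common hub, which works well if the fractional allocations are spread out. Balancing algorithms by a geometric mean is a familiar device for dense subgraph and label cover problems [7, 3]. Here it succeeds because the best way from an origin to a given hub does not depend on the final destination.

The same property is the obstacle to a lower bound. We cannot encode arbitrary constraints, since all relations share one matrix of inter-hub costs. We therefore give each location a list of roughly $\sqrt\kappa$ nearby hubs and connect the hubs by one sparse random graph, which induces a different matching for each pair of lists. We combine this construction with the long code technique of Khot et al. [11], using an inverse logarithmic correlation as in [13].

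Section 2 states the problems and the relaxation. Section 3 develops the algorithm, and Section 4 contains the lower bounds. In Section 5, we consider other costs and objectives, networks that allow better guarantees, and a variable number of hubs. Section 6 concludes.

## 2 The price-setting problem and its relaxation

### 2.1 Prices and prizes

We are given a set $V$ of $n\ge\kappa$ nodes, costs $c_{ij}\ge0$, and a discount factor $\alpha\in[0,1]$. The costs are *metric* if they are symmetric, vanish on the diagonal, and satisfy the triangle inequality. A *network* is a map $h\colon V\to V$ whose image $H$, the set of hubs, has size $\kappa$ and satisfies $h(k)=k$ for all $k\in H$. If $h(i)=k$ and $h(j)=l$, then shipping one unit from $i$ to $j$ costs the carrier
$$C_{ijkl}:=c_{ik}+\alpha c_{kl}+c_{lj}\,.$$
Throughout, a *relation* is an ordered pair of distinct nodes.

In the price-setting problem (PS-BHLP) of [21], each relation $(i,j)$ has a possibly empty set of customers $z$ with volumes $a^z_{ij}>0$ and budgets $b^z_{ij}\ge0$. The carrier chooses a network $h$ and prices $p_{ij}\ge0$. Customer $z$ books exactly if $a^z_{ij}p_{ij}\le b^z_{ij}$ and then contributes $a^z_{ij}(p_{ij}-C_{ijh(i)h(j)})$ to the profit, which is to be maximized.

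In the prize-collecting problem, each relation has a set $M_{ij}$ of prizes with values $\lambda^z_{ij}$ and volumes $a^z_{ij}>0$, and the carrier serves the profitable ones. With
$$F^z_{ijkl}:=\max\{0,\ \lambda^z_{ij}-a^z_{ij}C_{ijkl}\}\,,$$
the problem reads
$$\max_{h\text{ network}}\ \Phi(h):=\sum_{i,j,z}F^z_{ijh(i)h(j)}\,. \tag{PC-HLP}$$
Here and below, $\sum_{i,j,z}$ ranges over all relations $(i,j)$ and all $z\in M_{ij}$. We denote the optimal value by OPT. A *$\beta$-approximation* is a polynomial-time algorithm that returns a solution of value at least $\mathrm{OPT}/\beta$.

The reduction of [21] preserves the value of every network. We include a short proof in the form that we need.

**Proposition 1** (cf. [21]). *Given an instance of* (PS-BHLP), *one can efficiently compute prizes such that, for every network $h$, the largest profit attainable with $h$ is $\Phi(h)$. Prices attaining it can be computed efficiently. A relation with a single customer receives a single prize, with the same volume and with the budget as its value.*

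*Proof.* Consider a relation with unit cost $\gamma$. Let $v^z:=b^z/a^z$, and let $D(v)$ be the total volume of the customers with $v^z\ge v$. Raising a price to the next ratio $v^z$ loses no customer. Hence it suffices to try these ratios and one price above all of them, and the best profit is
$$f(\gamma)=\max\Big\{0,\ \max_z D(v^z)(v^z-\gamma)\Big\}\,.$$
This function is convex and piecewise linear on $\mathbb R$, and it vanishes for large $\gamma$. For each breakpoint $\gamma_0$ at which the slope increases by $a$, create a prize of volume $a$ and value $a\gamma_0$. The sum of the functions $\max\{0,a\gamma_0-a\gamma\}$ has the same slopes as $f$ and vanishes for large $\gamma$, so it equals $f$. □

It is thus enough to design algorithms for (PC-HLP). Our lower bounds use at most one prize per relation, so that they apply to both problems.

### 2.2 The linear relaxation

For a prescribed hub set $H$, consider the following program, in which $k$ and $l$ range over $H$:
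$$
\begin{aligned}
\mathrm{LP}(H):=\max\quad&\sum_{i,j,z}\sum_{k,l}F^z_{ijkl}X^z_{ijkl}\\
\text{s.t.}\quad&\textstyle\sum_k x_{ik}=1\quad\forall i\in V,\qquad x_{kk}=1\quad\forall k\in H\\
&\textstyle\sum_l X^z_{ijkl}\le x_{ik}\quad\forall i,j,z,k\\
&\textstyle\sum_k X^z_{ijkl}\le x_{jl}\quad\forall i,j,z,l\\
&x,X\ge0\,.
\end{aligned}
$$
This is the continuous relaxation of the linearization in [21, Section 5.2] with the hubs fixed. We have eliminated the booking variables and replaced negative objective coefficients by zero, which does not change the optimal value. Every network $h$ with hub set $H$ gives a feasible solution of value $\Phi(h)$.

## 3 Rounding and rooted networks

In this section, the costs are metric and a hub set $H$ is given.

### 3.1 Rooted networks

**Definition 1.** *For $m\in V$, the* network rooted at $m$ *allocates each node $i$ to a hub*
$$\tau_m(i)\in\operatorname*{arg\,min}_{k\in H}\ (c_{ik}+\alpha c_{km})\,,$$
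*where we choose $\tau_m(i)=i$ for $i\in H$.*

The last choice is possible because $\alpha c_{im}\le c_{ik}+\alpha c_{km}$ for all $k$. A rooted network is, for all relations at once, at least as cheap as any route whose inter-hub part passes through the root.

**Lemma 1.** *For all $i,j,m\in V$ and $k,l\in H$, we have*
$$C_{ij\tau_m(i)\tau_m(j)}\le c_{ik}+\alpha(c_{km}+c_{ml})+c_{lj}\,.$$
*In particular, every $l\in H$ satisfies*
$$\Phi(\tau_l)\ \ge\ \Psi_l(H):=\sum_{i,j,z}\max_{k\in H}F^z_{ijkl}\,. \tag{1}$$

*Proof.* Let $k':=\tau_m(i)$ and $l':=\tau_m(j)$. By the triangle inequality, symmetry, and Definition 1,
$$C_{ijk'l'}\le(c_{ik'}+\alpha c_{k'm})+(c_{jl'}+\alpha c_{l'm})\le(c_{ik}+\alpha c_{km})+(c_{jl}+\alpha c_{lm})\,.$$
For $m=l$, the right-hand side equals $C_{ijkl}$. As the contribution of a prize is non-increasing in the cost, (1) follows. □

### 3.2 The rounding theorem

On its own, the best rooted network secures a fraction $1/\kappa$ of the profit. Combining it with independent rounding gives the square root.

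**Theorem 1.** *For metric costs and any hub set $H$, one can compute in polynomial time a network $h$ with hub set $H$ and $\Phi(h)\ge\mathrm{LP}(H)/\sqrt\kappa$.*

*Proof.* Let $(x,X)$ be an optimal solution of the relaxation. Allocate each node $i$ independently to hub $k$ with probability $x_{ik}$. This yields a network with expected profit
$$I:=\sum_{i,j,z}\sum_{k,l}F^z_{ijkl}\,x_{ik}x_{jl}\,.$$
The expression is affine in the vector $(x_{ik})_k$ of any single node $i$. We can therefore make these vectors integral one after the other without decreasing it, and obtain a network $h_0$ with $\Phi(h_0)\ge I$.

Let $T:=\sum_{l\in H}\Psi_l(H)$. By (1), some rooted network has profit at least $T/\kappa$.

Since $x_{jl}=0$ implies $X^z_{ijkl}=0$, we may restrict the following sums to terms with $x_{jl}>0$. The Cauchy–Schwarz inequality gives
$$
\mathrm{LP}(H)^2\le\Big(\sum_{i,j,z}\sum_{k,l}F^z_{ijkl}X^z_{ijkl}\,x_{jl}\Big)\Big(\sum_{i,j,z}\sum_{l}\sum_kF^z_{ijkl}\frac{X^z_{ijkl}}{x_{jl}}\Big)\le I\cdot T\,. \tag{2}
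$$
For the first factor we used $X^z_{ijkl}\le x_{ik}$, and for the second $\sum_kX^z_{ijkl}/x_{jl}\le1$. The better of the two networks thus has profit at least $\sqrt{I\cdot T/\kappa}\ge\mathrm{LP}(H)/\sqrt\kappa$. □

### 3.3 Summary of the algorithm

Given an instance of (PS-BHLP), compute the prizes of Proposition 1. For each of the $\binom n\kappa$ hub sets, solve the relaxation, round it to $h_0$, and build the $\kappa$ networks rooted at the hubs. Return the most profitable network found, together with its optimal prices. Since $\mathrm{OPT}\le\max_H\mathrm{LP}(H)$, we obtain:

**Corollary 1.** *For metric costs and fixed $\kappa$, both* (PS-BHLP) *and* (PC-HLP) *admit a deterministic $\sqrt\kappa$-approximation.*

With three hubs and metric costs, this guarantees more than 57% of the optimal profit, for any budgets and any discount factor.

## 4 Lower bounds

We now show that the exponent $1/2$ cannot be improved, first for the relaxation and then for all efficient algorithms. Fix a rational $\alpha\in(0,1]$ and set
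$$\Lambda:=\lceil\ln\kappa\rceil,\qquad s:=\Big\lfloor\sqrt{\kappa/(2\Lambda)}\Big\rfloor,\qquad t:=\Lambda s,\qquad N:=\lceil4\kappa s/\alpha\rceil\,.$$
We assume $\kappa$ large enough that $\Lambda,s\ge2$. Note that $2st\le\kappa$ and $9s^3\le\kappa^2$.

### 4.1 Instances defined by lists

Let $P$ and $Q$ be disjoint sets of size $st$. A *list* is an $s$-element subset of $P$ or of $Q$. A uniformly random list contains a given element of its side with probability $1/t$.

We need a graph that has large matchings between typical lists, but no dense part on $t+t$ vertices.

**Lemma 2.** *There is a bipartite graph $G\subseteq P\times Q$ with the following properties.*

*(i) If $\mu\in[0,1/t]^P$ and $\nu\in[0,1/t]^Q$ each have sum at most one, then $\sum_{(k,l)\in G}\mu_k\nu_l\le6/s$.*

*(ii) For independent uniform lists $A\subseteq P$ and $B\subseteq Q$, a maximum matching in $G\cap(A\times B)$ has expected size at least $s/8$.*

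*Proof.* Include each pair in $G$ independently with probability $1/s$. Call $G$ *sparse* if there are at most $6t\Lambda$ edges between any $t$ elements of $P$ and any $t$ elements of $Q$. For two fixed sets, the expected number of edges is $t^2/s=t\Lambda$. By Chernoff's inequality, the bound fails for them with probability at most $(\mathrm e/6)^{6t\Lambda}\le64^{-t\Lambda}$. There are at most $\kappa^{2t}\le\mathrm e^{2t\Lambda}$ pairs of sets. Hence $G$ fails to be sparse with probability at most $8^{-t\Lambda}<1/100$.

Every sparse graph satisfies (i). Indeed, the bilinear form is maximized at a pair of vertices of the two polytopes, and each vertex is $1/t$ times the incidence vector of a set of at most $t$ elements. The maximum is thus at most $6t\Lambda/t^2=6/s$.

Let $m(G)\le s$ be the expectation in (ii). For fixed lists, the isolated edges of $G\cap(A\times B)$ form a matching, and their expected number is
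$$s^2\cdot\tfrac1s\big(1-\tfrac1s\big)^{2s-2}\ge s/\mathrm e^2\,.$$
The sparse graphs therefore contribute at least $s(\mathrm e^{-2}-1/100)>s/8$ to the expectation of $m(G)$, so that one of them satisfies (ii). □

We fix such a graph, which depends only on $\kappa$.

**Definition 2.** *A* list instance *is specified by a set $U$ of origins with lists $A_i\subseteq P$, a set $W$ of destinations with lists $B_j\subseteq Q$, and a rational probability distribution $\omega$ on $U\times W$. For $(i,j)$ drawn from $\omega$, we require:*

*(a) $B_j$ is uniform and independent of $i$, and $A_i$ is uniform and independent of $j$;*

*(b) each node occurs with probability at most $1/N$.*

*The node set is the disjoint union of $U$, $W$, and a set $H_0$ consisting of $P$, $Q$, and $\kappa-2st$ further nodes. The costs are symmetric. They equal $1$ between a node of $U\cup W$ and the members of its list, $1$ along the edges of $G$, $2$ between all other distinct nodes, and $0$ on the diagonal. Each relation with $\omega_{ij}>0$ has one prize, of volume $\omega_{ij}/\alpha$ and value $(2+2\alpha)\omega_{ij}/\alpha$.*

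These costs are metric. We say that a network $h$ *hits* the relation $(i,j)$ if
$$h(i)\in A_i,\qquad h(j)\in B_j,\qquad (h(i),h(j))\in G\,,$$
and write $\operatorname{hit}(h)$ for the probability of this event under $\omega$. The next lemma shows that hits account for essentially all profit, whichever hubs are opened.

**Lemma 3.** *In a list instance, every network $h$ satisfies $\operatorname{hit}(h)\le\Phi(h)\le\operatorname{hit}(h)+3/s$.*

*Proof.* The profit is the expectation under $\omega$ of the *gain* $\max\{0,2+2\alpha-C_{ijh(i)h(j)}\}/\alpha$. A relation that is hit has cost $2+\alpha$ and gain one, which proves the first inequality. For the other relations, we distinguish three cases.

First, suppose that $i$ or $j$ is a hub. By (b), this has probability at most $\kappa/N$. The gain is at most $4/\alpha$, so these relations contribute at most $1/s$.

Second, suppose that neither node is a hub and $h(i)\ne h(j)$. Each of the three legs then has undiscounted cost at least one. Since the relation is not hit, one leg has undiscounted cost two. The total cost is at least $\min\{3+\alpha,2+2\alpha\}=2+2\alpha$, and the gain is zero.

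Third, suppose that neither node is a hub and $h(i)=h(j)=k$. If $k\notin A_i\cup B_j$, the cost is four and the gain is zero. Otherwise, since $A_i$ and $B_j$ are disjoint, the cost is three and the gain is at most one. This last situation requires $h(i)\in B_j$ or $h(j)\in A_i$. By (a), it has probability at most $2/t\le2/s$. □

### 4.2 The integrality gap

**Theorem 2.** *For every rational $\alpha\in(0,1]$ and every sufficiently large $\kappa$, there is an instance with metric costs, at most one prize per relation, and a hub set $H_0$ such that*
$$\frac{\mathrm{LP}(H_0)}{\mathrm{OPT}}\ge\frac s{72}=\Omega\big(\sqrt{\kappa/\log\kappa}\big)\,.$$

*Proof.* Take $N$ origins for each list in $P$ and $N$ destinations for each list in $Q$, and let $\omega$ be uniform. This is a list instance.

In the relaxation, allocate each origin and each destination to all members of its list with weight $1/s$. For each relation $(i,j)\in U\times W$, set $X_{ijkl}:=1/s$ on a maximum matching of $G\cap(A_i\times B_j)$, and zero elsewhere. This solution is feasible, and its value is at least $1/8$ by Lemma 2(ii).

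Now let $h$ be any network, and define
$$\mu_k:=\Pr[h(i)=k\text{ and }k\in A_i],\qquad\nu_l:=\Pr[h(j)=l\text{ and }l\in B_j]\,.$$
Both vectors have sum at most one and entries at most $1/t$. As $i$ and $j$ are independent, Lemma 2(i) yields $\operatorname{hit}(h)=\sum_{(k,l)\in G}\mu_k\nu_l\le6/s$. Hence $\mathrm{OPT}\le9/s$ by Lemma 3. □

This proof does not use the rationality of $\alpha$, which only serves to make the data rational.

### 4.3 Hardness of approximation

We rely on two known results. The first concerns *unique games*. An instance consists of a bipartite multigraph with sides $Y_1,Y_2$ and a permutation $\pi_e$ of $[R]:=\{1,\dots,R\}$ for each edge $e$. A labeling $\ell\colon Y_1\cup Y_2\to[R]$ satisfies $e=(u,w)$ if $\ell(w)=\pi_e(\ell(u))$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 3** (Khot, Minzer, and Safra [12], completing the approach of [5]). *For every $\varepsilon>0$, there is an $R$ such that it is NP-hard to distinguish unique games with $R$ labels and value at least $1/3$ from those with value at most $\varepsilon$.*

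The theorem holds with any constant below $1/2$ in place of $1/3$. We do not need the recently announced proof of the Unique Games Conjecture [19], which would only affect our constants.

The second result concerns functions $f\colon[s]^R\to[0,1]$ under the uniform distribution. Write $f=\sum_{S\subseteq[R]}f_S$ for the orthogonal (Efron–Stein) decomposition, and let
$$\operatorname{Inf}^{\le d}_r(f):=\sum_{S\ni r,\ |S|\le d}\|f_S\|_2^2$$
be the low-degree influence of coordinate $r$. These numbers sum to at most $d$ and do not change when the elements of $[s]$ are renamed. A pair $\xi,\eta\in[s]^R$ is *$\rho$-correlated* if $\xi$ is uniform and each $\eta_r$ is, independently, copied from $\xi_r$ with probability $\rho$ and drawn uniformly otherwise. Finally, let $\Gamma_\rho(\mu,\nu)$ be the probability that two standard Gaussians with correlation $\rho$ lie below their $\mu$-quantile and their $\nu$-quantile, respectively.

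**Theorem 4** (Dinur, Mossel, and Regev [6, Theorem 3.1]). *For all $s$, $\rho\in(0,1)$, and $\varepsilon>0$, there are $\delta>0$ and $d\in\mathbb N$ such that the following holds for every $R$. If $f,g\colon[s]^R\to[0,1]$ satisfy $\min\{\operatorname{Inf}^{\le d}_r(f),\operatorname{Inf}^{\le d}_r(g)\}<\delta$ for all $r$, and $\xi,\eta$ are $\rho$-correlated, then*
$$\mathbb E[f(\xi)g(\eta)]\le\Gamma_\rho(\mathbb Ef,\mathbb Eg)+\varepsilon\,.$$

We set $\rho:=1/\Lambda$ and take $\delta$ and $d$ from Theorem 4 with error $\kappa^{-2}$. They depend only on $\kappa$. At this level of correlation, functions without a common influential coordinate behave almost as if their arguments were independent.

**Lemma 4.** *If $f$ and $g$ satisfy the influence condition of Theorem 4, then*
$$\mathbb E[f(\xi)g(\eta)]\le8\,\mathbb Ef\,\mathbb Eg+9\kappa^{-2}\,.$$

*Proof.* Gaussian hypercontractivity [18, Section 11.1] states that $\mathbb E[\varphi(Z)\psi(Z')]\le\|\varphi\|_{1+\rho}\|\psi\|_{1+\rho}$ for standard Gaussians $Z,Z'$ with correlation $\rho$. With $y:=\mathbb Ef\,\mathbb Eg\le1$, we obtain
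$$\Gamma_\rho(\mathbb Ef,\mathbb Eg)\le y^{1/(1+\rho)}\le y^{1-\rho}\le(y+\kappa^{-2})^{1-\rho}\le\kappa^{2\rho}(y+\kappa^{-2})\,.$$
Since $\kappa^{2\rho}\le\mathrm e^2<8$, the claim follows from Theorem 4. □

We can now prove the counterpart of Corollary 1.

**Theorem 5.** *There is an absolute constant $\theta>0$ such that, for every rational $\alpha\in(0,1]$ and every sufficiently large fixed $\kappa$, it is NP-hard to approximate* (PS-BHLP) *or* (PC-HLP) *within*
$$\theta\,\frac{\sqrt\kappa}{(\ln\kappa)^{3/2}}\,.$$
*This holds even for metric costs with values in $\{0,1,2\}$ and at most one customer or prize per relation.*

*Proof.* Define
$$\Delta:=\binom{st}{s}\cdot\frac{s\,d}{\delta}+1\,,\qquad\varepsilon:=\frac1{s\Delta^2}\,,$$
and consider a unique game as in Theorem 3 for this $\varepsilon$. Replace each vertex by $N$ copies, and each edge by the $N^2$ corresponding edges with the same permutation. This preserves the value: a labeling can be copied, and conversely one can adopt the label of a random copy of each vertex. Afterwards, each vertex lies on at most a fraction $1/N$ of the edges.

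*Construction.* For each pair of lists $A\subseteq P$ and $B\subseteq Q$, fix a bijection $\sigma_{AB}\colon A\to B$ that extends a maximum matching of $G\cap(A\times B)$. The origins are the triples $(u,A,\xi)$ with $u\in Y_1$, a list $A\subseteq P$, and $\xi\in A^R$. The destinations are the triples $(w,B,\eta)$ with $w\in Y_2$, a list $B\subseteq Q$, and $\eta\in B^R$. The list of a node is its second entry. The distribution $\omega$ is defined by the following experiment:

1. Draw an edge $e=(u,w)$ and lists $A\subseteq P$, $B\subseteq Q$ uniformly and independently.
2. Draw $\xi\in A^R$ uniformly.
3. Independently for each $r\in[R]$, set $\eta_{\pi_e(r)}:=\sigma_{AB}(\xi_r)$ with probability $\rho$, and draw $\eta_{\pi_e(r)}\in B$ uniformly otherwise.
4. Output the relation from $(u,A,\xi)$ to $(w,B,\eta)$.

Given $e$, $A$, and $B$, the vector $\xi$ is uniform on $A^R$ and the vector $\eta$ is uniform on $B^R$. This implies property (a) of Definition 2, while (b) follows from the copying step. We thus have a list instance. As $\kappa$, $\alpha$, and $R$ are constants, it can be built in polynomial time.

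*Games of value at least $1/3$.* Let $\ell$ satisfy at least a third of the edges. Open the hubs $H_0$ and set
$$h(u,A,\xi):=\xi_{\ell(u)}\,,\qquad h(w,B,\eta):=\eta_{\ell(w)}\,.$$
Suppose that the drawn edge is satisfied, and let $r:=\ell(u)$. With probability $\rho$, step 3 sets $\eta_{\ell(w)}=\sigma_{AB}(\xi_r)$. Independently of this, $(\xi_r,\sigma_{AB}(\xi_r))$ lies in $G$ with probability at least $1/8$, by Lemma 2(ii). Lemma 3 gives
$$\mathrm{OPT}\ge\operatorname{hit}(h)\ge\frac1{24\Lambda}\,. \tag{3}$$

*Games of value at most $\varepsilon$.* Let $h$ be any network. For $k\in A$, let $f_{uAk}\colon A^R\to\{0,1\}$ indicate whether $h(u,A,\xi)=k$. For $l\in B$, define $g_{wBl}\colon B^R\to\{0,1\}$ in the same way. Let
$$J_u:=\{r\in[R]:\operatorname{Inf}^{\le d}_r(f_{uAk})\ge\delta\text{ for some list }A\text{ and some }k\in A\}\,,$$
and define $J_w$ analogously. Each function contributes at most $d/\delta$ coordinates, so that $|J_u|,|J_w|\le\Delta$.

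Call an edge $e=(u,w)$ *exceptional* if $\pi_e(J_u)\cap J_w\ne\emptyset$. Label every vertex independently by a uniform element of its set, or arbitrarily if the set is empty. Each exceptional edge is then satisfied with probability at least $\Delta^{-2}$. Consequently, the fraction of exceptional edges is at most $\varepsilon\Delta^2=1/s$.

Now fix an edge $e=(u,w)$ that is not exceptional. For given lists $A$ and $B$, identify $B$ with $A$ via $\sigma_{AB}$ and reorder the coordinates of $\eta$ according to $\pi_e$. Then $\xi$ and $\eta$ are $\rho$-correlated, and every pair $f_{uAk},g_{wBl}$ satisfies the influence condition. By Lemma 4,
$$\Pr[\,h\text{ hits the relation}\mid e,A,B\,]\le8\sum_{(k,l)\in G\cap(A\times B)}\mathbb Ef_{uAk}\,\mathbb Eg_{wBl}+\frac{9s^2}{\kappa^2}\,. \tag{4}$$
Define
$$\mu_k:=\Pr_{A,\xi}[h(u,A,\xi)=k\text{ and }k\in A]\,,\qquad\nu_l:=\Pr_{B,\eta}[h(w,B,\eta)=l\text{ and }l\in B]\,.$$
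These vectors have sum at most one and entries at most $1/t$. Since $A$ and $B$ are independent, averaging (4) over the lists and applying Lemma 2(i) yields
$$\Pr[\,h\text{ hits the relation}\mid e\,]\le8\sum_{(k,l)\in G}\mu_k\nu_l+\frac{9s^2}{\kappa^2}\le\frac{48}s+\frac1s\,.$$
Including the exceptional edges, we get $\operatorname{hit}(h)\le50/s$. By Lemma 3,
$$\mathrm{OPT}\le\frac{53}s\,. \tag{5}$$

By (3) and (5), any approximation ratio below $s/(1272\Lambda)$ distinguishes the two cases. As $s/\Lambda=\Theta(\sqrt\kappa/(\ln\kappa)^{3/2})$, the claim follows for (PC-HLP), and by Proposition 1 also for (PS-BHLP). □

The assumption $\alpha>0$ is necessary. For $\alpha=0$ and metric costs, allocating each node to a nearest hub minimizes all costs at once, so both problems are tractable for fixed $\kappa$.

## 5 Generalizations and limitations

### 5.1 Other costs and objectives

The model of [21] does not require metric costs. Dropping this assumption costs at most a factor of two.

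**Proposition 2.** *For arbitrary costs $c\ge0$, Theorem 1 and Corollary 1 hold with $2\sqrt\kappa$ in place of $\sqrt\kappa$.*

*Proof.* Let $H_i:=\{i\}$ for $i\in H$ and $H_i:=H$ otherwise. The variables $X^z_{ijkl}$ vanish unless $k\in H_i$ and $l\in H_j$. Hence (2) remains valid if $T$ is replaced by
$$T':=\sum_{i,j,z}\sum_{l\in H_j}\max_{k\in H_i}F^z_{ijkl}\,.$$
Draw $l\in H$ uniformly, and mark each node independently as a sender or a receiver with equal probability. Allocate a sender $i$ to a hub $k\in H_i$ minimizing $c_{ik}+\alpha c_{kl}$. Allocate a receiver to $l$, unless it is a hub, in which case it is allocated to itself. If $i$ is a sender, $j$ is a receiver, and $l\in H_j$, then prize $z$ yields $\max_{k\in H_i}F^z_{ijkl}$. The expected profit is thus at least $T'/(4\kappa)$, and this can be attained deterministically by conditional expectations. We conclude as in Theorem 1. □

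Our algorithms use only that the contribution of a prize is a non-negative, non-increasing function of the cost. They therefore also apply to the single-allocation *hub maximal covering problem* [2], in which a relation earns a given weight if its cost does not exceed a threshold. The lower bounds carry over as well. With weights $\omega_{ij}$ and the common threshold $2+\alpha$, every bound on the gain in the proof of Lemma 3 still holds, and a hit still has gain one. Thus Theorems 1, 2, and 5 and Proposition 2 are valid for this problem.

### 5.2 Networks with better guarantees

The tractability of the classical problem with two hubs [22] survives the introduction of prices, provided that the costs are metric.

**Proposition 3.** *For metric costs and $\kappa=2$, both* (PS-BHLP) *and* (PC-HLP) *can be solved in polynomial time.*

*Proof.* Enumerate the hub sets $\{k,l\}$, and let $d_i:=c_{il}-c_{ik}$ for each non-hub node $i$. If $d_i\ge\alpha c_{kl}$, then moving $i$ from $l$ to $k$ increases the cost of no relation, so we may fix $h(i)=k$. Similarly, we fix $h(i)=l$ if $d_i\le-\alpha c_{kl}$. For two nodes $i,j$ that remain free,
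$$C_{ijkl}-C_{ijkk}=\alpha c_{kl}+d_j>0\,,\qquad C_{ijlk}-C_{ijll}=\alpha c_{kl}-d_j>0\,.$$
Hence $F^z_{ijkk}+F^z_{ijll}\ge F^z_{ijkl}+F^z_{ijlk}$. In the binary variables indicating $h(i)=k$, the profit is therefore a quadratic function whose products have non-negative coefficients. Such a function can be maximized by a minimum cut computation [20]. □

The instances of Section 4 have an unstructured inter-hub network. Better ratios are possible if shortest routes between hubs can be described by few junctions per hub. Following [4], a *2-hop cover of size $L$* assigns to each $k\in H$ a set $S_k\subseteq V$ with $|S_k|\le L$, such that any $k,l\in H$ have a node $m(k,l)\in S_k\cap S_l$ with $c_{k,m(k,l)}+c_{m(k,l),l}=c_{kl}$.

**Theorem 6.** *For metric costs, a hub set $H$, and a given 2-hop cover of size $L$, an optimal solution of the relaxation can be rounded to a random network with expected profit at least $\mathrm{LP}(H)/(2L)$.*

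*Proof.* We apply the rounding of Kleinberg and Tardos [14] to roots instead of hubs. Set $y_{im}:=\sum_{k:\,m\in S_k}x_{ik}\in[0,1]$, so that $1\le\sum_my_{im}\le L$. Draw a sequence of independent uniform pairs $(m,\vartheta)\in V\times[0,1]$. Node $i$ accepts the first pair with $\vartheta<y_{im}$ and is allocated to $\tau_m(i)$.

Fix a relation $(i,j)$ and a prize $z$, and consider the first pair accepted by at least one of $i$ and $j$. It has root $m$ and is accepted by both with probability
$$\frac{\min\{y_{im},y_{jm}\}}{\sum_{m'}\max\{y_{im'},y_{jm'}\}}\ \ge\ \frac1{2L}\sum_{(k,l):\,m(k,l)=m}X^z_{ijkl}\,.$$
The inequality follows from the constraints of the relaxation, because $m(k,l)=m$ implies $m\in S_k\cap S_l$. In this event, Lemma 1 shows that the prize yields at least $F^z_{ijkl}$ for every $(k,l)$ with $m(k,l)=m$. The events for different $m$ are disjoint, so summing over $m$ and over all prizes completes the proof. □

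For example, let $c$ be the distance function of a weighted tree on $V$. Recursively remove a node that leaves at most half of the current hubs in each component, and let $S_k$ collect the nodes removed from components containing $k$. This is a 2-hop cover of size at most $1+\log_2\kappa$, which gives the ratio $2+2\log_2\kappa$.

### 5.3 A variable number of hubs

The algorithm of Section 3.3 enumerates the hub sets. If $\kappa$ is part of the input, the picture changes. The lower bound below assumes the *Strongish Planted Clique Hypothesis* [16]. It states that, for some $\delta\in(0,1/2)$, no algorithm with running time $n^{o(\log n)}$ distinguishes, with error probability at most $1/3$, a uniformly random graph from one with a planted clique of size $\lceil n^\delta\rceil$.

**Theorem 7.** *Let $\kappa$ be part of the input and let the costs be metric. Then* (PS-BHLP) *and* (PC-HLP) *admit an $\frac{\mathrm e}{\mathrm e-1}\kappa$-approximation. Under the Strongish Planted Clique Hypothesis, for any fixed rational $\alpha\in[0,1)$, no algorithm achieves a ratio $o(\kappa)$ in time $\varphi(\kappa)$ times a polynomial in the input size, for any function $\varphi$.*

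*Proof.* For each $l\in V$, the function $S\mapsto\Psi_l(S\cup\{l\})$ from (1) is non-negative, monotone, and submodular on the subsets of $V\setminus\{l\}$. The greedy algorithm thus finds $\kappa-1$ further hubs attaining a fraction $1-1/\mathrm e$ of its maximum over sets of that size [17]. The hub set $H^*$ of an optimal network satisfies $\sum_{l\in H^*}\Psi_l(H^*)\ge\mathrm{OPT}$. For some $l$, the greedy hub set $H$ therefore has $\Psi_l(H)\ge(1-1/\mathrm e)\,\mathrm{OPT}/\kappa$. By Lemma 1, the network rooted at $l$ earns at least this amount.

For the lower bound, take a graph on $V$ and let all costs between distinct nodes be one. Orient each edge arbitrarily and give it one customer with volume and budget one. This relation earns $1-\alpha$ if both of its ends are hubs, and nothing otherwise. The profit is thus $1-\alpha$ times the number of edges induced by the hubs. By [16, Theorem 2], the hypothesis rules out a ratio $o(\kappa)$ for the densest $\kappa$-subgraph problem in time $\varphi(\kappa)\operatorname{poly}(n)$. □

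## 6 Conclusion

We have determined how well the oracle of [21] can be approximated, up to logarithmic factors. For metric costs, a positive rational discount factor, and a fixed number of hubs, the best polynomial-time ratio for the price-setting problem grows like $\kappa^{1/2-o(1)}$ unless P = NP, while the ratio for cost minimization stays at most two. With prescribed hubs, the worst-case integrality gap of the existing linearization lies between $\Omega(\sqrt{\kappa/\log\kappa})$ and $\sqrt\kappa$ for metric costs.

A factor $\mathcal O(\log^{3/2}\kappa)$ remains between Corollary 1 and Theorem 5. Moreover, our lower bounds are asymptotic and have large constants, so they say nothing about the best ratio for three or four hubs. Finally, Theorem 6 shows that geometry can help, and we do not know whether the exponent $1/2$ persists for locations in the Euclidean plane.
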